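\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{On a symplectic coupling, sharp entropy power inequalities for R\'enyi and deformed entropies, and characterizations of generalized Gaussian distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent summands, the entropy power inequality fails for every R\'enyi entropy other than Shannon's. We show that it extends to generalized entropies, with no loss in the constant, once independence is replaced by a canonical coupling. Each variable is given a momentum whose energy density is its escort distribution, and the two phase-space points are coupled so as to maximize their mean symplectic area. We obtain (i) a sharp R\'enyi entropy power inequality on $\R^n$ for all orders $q>0$ with $|q-1|\le 2/n$, which is Shannon's inequality for $q=1$, (ii) a sharp inequality on the line for the entropies of general deformed logarithms, (iii) characterizations of the generalized Gaussians as the cases of equality, and (iv) a proof that for $q>1$ the generalized Fisher information satisfies no Blachman--Stam inequality under any coupling. For general densities the inequalities involve both $X+Y$ and $X-Y$. They take the usual form as soon as one of the densities is symmetric.
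\end{abstract}

\section{Introduction}

Three extremal properties single out the Gaussian distribution in information theory \cite{DCT}. For a given variance it has the largest entropy and the smallest Fisher information. It is also the case of equality in the entropy power inequality of Shannon and Stam,
\begin{equation}\label{eq:shannon}
N_1[X+Y]\ \ge\ N_1[X]+N_1[Y],\qquad X,Y\text{ independent}.
\end{equation}
The first two properties have been carried over to the $q$-Gaussians of nonextensive statistics. These distributions maximize the R\'enyi entropy of order $q$, and they saturate the generalized Cram\'er--Rao inequalities of Lutwak, Yang and Zhang \cite{LYZ05}, Furuichi \cite{Fur} and Bercher \cite{Ber12}. In Bercher's treatment the deformation enters only through an escort distribution. His argument therefore extends to the general deformed exponential families of Naudts \cite{Nau}.

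The third property is harder to extend. For independent summands, \eqref{eq:shannon} is false for every R\'enyi order $q\neq1$ \cite{WY}. The known substitutes lose a constant or change an exponent \cite{BC,RS,BM,Li}, and the $q$-Gaussians are not even stable under convolution. This suggests that independence should be deformed together with the entropy. The same need appears in \cite[section 5.2]{Ber12}, in connection with the $q$-Cram\'er--Rao bound for several observations.

We thus look for a rule that assigns a joint distribution to any two marginals, gives their product for $q=1$, and makes \eqref{eq:shannon} true for $N_q$ with the $q$-Gaussians as extremals. Positive correlation would trivially favour $X+Y$, so the rule has to treat $X+Y$ and $X-Y$ alike.

Such a rule is constructed in section \ref{sec:def}. In section \ref{sec:epi} we prove that it satisfies
\[
\frac12\left(\frac1{N_q[X+Y]}+\frac1{N_q[X-Y]}\right)\ \le\ \frac1{N_q[X]+N_q[Y]},\qquad q>0,\quad |q-1|\le\frac2n .
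\]
If $X$ or $Y$ is symmetric, the variables are uncorrelated and this is exactly \eqref{eq:shannon} for $N_q$. One argument covers the compactly supported regime $q>1$, the Shannon case and the heavy-tailed regime $q<1$. It does not depend on the power-law form of the entropy, and on the line we extend it to general deformed logarithms.

Section \ref{sec:eq} identifies the cases of equality and discusses earlier work. Section \ref{sec:rem} explains why the range $0<q\le3$ on the line cannot be enlarged, and why the classical proof through Fisher information is not available for $q>1$.

\section{Definitions and tools}\label{sec:def}

Unless otherwise stated, random vectors have a density and a finite second moment.

\subsection{Power means, entropy powers and $q$-Gaussians}

For a positive random variable $L$, write $\|L\|_t=E[L^t]^{1/t}$, with $\|L\|_0=\exp E[\ln L]$ and $\|L\|_{-\infty}=\operatorname{ess\,inf}L$. We need the reverse Minkowski inequality and a form of H\"older's inequality \cite{HLP}:
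\begin{align}
\|L+L'\|_t&\ge\|L\|_t+\|L'\|_t, && -\infty\le t\le1,\label{eq:mink}\\
\|L\tau\|_v&\le\|L\|_u\,E[\tau], && -1\le u\le1,\quad v=\frac{u}{1+u}.\label{eq:holder}
\end{align}
For $u<0$, \eqref{eq:holder} is the usual H\"older inequality applied to $L^{-1}=(L\tau)^{-1}\tau$. Suppose that the means on the right are positive and finite. Then equality in \eqref{eq:mink} with $-\infty<t<1$ means that $L'\propto L$, and equality in \eqref{eq:holder} means that $\tau\propto L^u$.

If $X$ has density $f$ on $\R^d$, let $M_q[f]=\int f^q$. The R\'enyi entropy power of order $q$ is
\[
N_q[X]=M_q[f]^{\frac{2}{d(1-q)}}=\big\|f(X)^{-2/d}\big\|_{d(1-q)/2}.
\]
The last expression also covers $q=1$ and $q=\infty$.

As in \cite{Ber12}, we write $\ln_{q_*}t=(t^{q-1}-1)/(q-1)$ and $\exp_{q_*}s=(1+(q-1)s)_+^{1/(q-1)}$. For $q>n/(n+2)$, let $G_q$ be the random vector of $\R^n$ with density proportional to $\exp_{q_*}(-\gamma|x|^2)$, where $\gamma$ is chosen so that $E|G_q|^2=1$. The limiting vector $G_\infty$ is uniform on a ball. A \emph{$q$-Gaussian} is an invertible affine image of $G_q$. The moment--entropy inequality \cite{LYZ07,JV} states that for $n/(n+2)<q\le\infty$,
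\begin{equation}\label{eq:moment}
N_q[X]\le N_q[G_q]\,E|X|^2,
\end{equation}
with equality if and only if $X$ is distributed as a multiple of $G_q$. For $q=\infty$ this just says that filling a centred ball minimizes the second moment under a bound on the density.

\subsection{Escort distributions and lifts to phase space}

From now on $q>0$ and $|q-1|\le2/n$. Define a second index $r$ by
\begin{equation}\label{eq:r}
\frac1{r-1}=\frac1{q-1}-\frac n2,
\end{equation}
with $r=1$ for $q=1$ and $r=\infty$ for $q=1+2/n$. Since $q>0$, we have $r>n/(n+2)$. The exponents $u=n(1-q)/2$ and $v=n(1-r)/2$ satisfy
\[
-1\le u\le1,\qquad v=\frac{u}{1+u}\le\frac12 .
\]

\begin{defn}
Let $X$ have density $f$ on $\R^n$, with $0<N_q[X]<\infty$, and let $g=f^q/M_q[f]$ be its escort distribution. The \emph{lift} of $X$ is the vector $(X,P)$ of $\R^{2n}$ given by
\begin{equation}\label{eq:lift}
P=\left(N_q[X]\,\frac{g(X)}{f(X)}\right)^{1/2}G_r,\qquad G_r\text{ independent of }X .
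\end{equation}
\end{defn}

Thus $E|P|^2=N_q[X]$, and the escort $g$ describes how this kinetic energy is distributed in space.

For $r\neq1,\infty$, relation \eqref{eq:r} shows that the density $F$ of the lift is proportional to $\big(f(x)^{q-1}-(r-1)\gamma|p|^2\big)_+^{1/(r-1)}$ for some $\gamma>0$. Hence, for every $r<\infty$,
\begin{equation}\label{eq:form}
\ln_{r_*}F(x,p)=k+k'\ln_{q_*}f(x)-\lambda|p|^2\qquad\text{on }\{F>0\},
\end{equation}
where $k$, $k'>0$ and $\lambda>0$ depend on $f$ only through $N_q[X]$. For $r=\infty$, the lift is uniform on a set $\{\gamma|p|^2<f(x)^{q-1}\}$.

\subsection{The symplectic coupling}

We use the following results of Brenier \cite{Bre} and McCann \cite[Theorem 4.4]{McC}. Let $F,F'$ be densities on $\R^d$. Exactly one coupling $(Z,Z')$ of $F$ and $F'$ maximizes $E[Z\cdot Z']$, and it is the only coupling of the form $Z'=\nabla V(Z)$ with $V$ convex. Moreover, there is a Borel set $\Omega$ of full $F$-measure with the following property. At each $z\in\Omega$, $V$ has a second-order expansion with a positive definite Hessian $H(z)$, the map $\nabla V$ has derivative $H(z)$, and
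\begin{equation}\label{eq:MA}
F(z)=F'(\nabla V(z))\det H(z)>0 .
\end{equation}

We also use a standard fact \cite[3.1.8, 3.2.2 and 3.2.5]{Fed}. If a map is differentiable on $\Omega$ with an invertible derivative, then $\Omega$ splits into countably many measurable pieces on which the map is bi-Lipschitz, and the change of variables formula holds on each piece.

Let $J(x,p)=(-p,x)$ on $\R^{2n}$, so that $J^{T}=J^{-1}=-J$.

\begin{defn}
The \emph{symplectic coupling} of two densities on $\R^{2n}$ is the unique coupling $Z_1=(X,P)$, $Z_2=(Y,W)$ that maximizes the mean symplectic area
\begin{equation}\label{eq:area}
E[JZ_1\cdot Z_2]=E[X\cdot W-Y\cdot P].
\end{equation}
Equivalently, $Z_2=J\nabla V(Z_1)$ with $V$ convex, that is, $W=\nabla_xV(X,P)$ and $Y=-\nabla_pV(X,P)$. When the two densities are those of the lifts of $X$ and $Y$, we say that $X$ and $Y$ are \emph{$q$-coupled}. We write $\kappa=E[P\cdot W]$.
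\end{defn}

The coupling is deterministic in phase space. Once the momenta are forgotten, it behaves like a deformation of independence.

\begin{prop}\label{prop:basic}
Let $X$ and $Y$ be $q$-coupled.
\begin{enumerate}
\item[(a)] The pair $(X,Y)$ has a density. The pairs $(Y,X)$ and $(tX+x_0,Y)$, with $t\ne0$, are also $q$-coupled.
\item[(b)] If $X$ or $Y$ is symmetric about a point, then $X$ and $Y$ are uncorrelated and $\kappa=0$.
\item[(c)] If $q=1$, or if $X$ and $Y$ are both uniform on sets, then they are independent and $\kappa=0$.
\item[(d)] If $X$ and $Y$ are $q$-Gaussians with covariances $\Sigma_1$ and $\Sigma_2$, then for $ab\ne0$ the sum $aX+bY$ is a $q$-Gaussian with covariance $a^2\Sigma_1+b^2\Sigma_2$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Up to sign, the Jacobian of $(x,p)\mapsto(x,-\nabla_pV)$ is a principal minor of $H$. It does not vanish on $\Omega$, so $(X,Y)$ has a density.

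The quantity \eqref{eq:area} is unchanged by translations of $X$, because $E[W]=0$. It is also unchanged when $(X,P,Y,W)$ is replaced by $(Y,-W,X,-P)$ or by $(-X,P,Y,-W)$. It is multiplied by $t$ when $(X,P)$ is multiplied by $t>0$. All these operations send lifts to lifts, hence maximizers to maximizers.

(b) If $X$ is symmetric about $0$, uniqueness shows that $(X,P,Y,W)$ and $(-X,P,Y,-W)$ have the same distribution. Both claims follow, and the case of $Y$ is the same.

(c) Here $g=f$, so both lifts are product measures. Let $\nabla V_1$ carry the law of $X$ to that of $W$, and let $\nabla V_2$ carry the law of $P$ to that of $-Y$, with $V_1,V_2$ convex. Then $V=V_1(x)+V_2(p)$ gives the symplectic coupling. Hence $(X,W)$ is independent of $(Y,P)$.

(d) By the form of $F$ given above, the lift of $G_q$ becomes a rotation invariant vector $(\xi,\eta)$ of $\R^{2n}$ after its momentum is rescaled. We may assume that $X$ and $Y$ are centred. Their lifts can then be realized as
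\[
(X,P)=(A_1\xi,\,t_1\eta),\qquad (Y,W)=(-A_2\eta,\,t_2\xi),
\]
with $A_i=(n\Sigma_i)^{1/2}$ and $t_i>0$. The vector $(W,-Y)=(t_2A_1^{-1}X,\,t_1^{-1}A_2P)$ is the gradient of a convex quadratic function of $(X,P)$, so this is the symplectic coupling. By rotation invariance, $aX+bY$ is distributed as $(a^2A_1^2+b^2A_2^2)^{1/2}\xi$.
\end{proof}

\section{Generalized entropy power inequalities}\label{sec:epi}

\subsection{The inequality for R\'enyi entropies}

\begin{thm}[Sharp R\'enyi entropy power inequality]\label{thm:renyi}
Let $q>0$ with $|q-1|\le2/n$. Let $X$ and $Y$ be $q$-coupled vectors of $\R^n$ with positive and finite entropy powers. For real $a,b\neq0$, set $\bar N=a^2N_q[X]+b^2N_q[Y]$. Then
\begin{equation}\label{eq:kappa}
N_q[aX+bY]\ \ge\ \frac{\bar N^2}{\bar N+2ab\kappa},
\end{equation}
and consequently
\begin{equation}\label{eq:main}
\frac12\left(\frac1{N_q[aX+bY]}+\frac1{N_q[aX-bY]}\right)\ \le\ \frac1{a^2N_q[X]+b^2N_q[Y]}.
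\end{equation}
\end{thm}

The coupling does not depend on $a$ and $b$. For $q=1$, Proposition \ref{prop:basic}(c) turns \eqref{eq:kappa} into the standard inequality \eqref{eq:shannon}. For general $q$, Proposition \ref{prop:basic}(b) gives the following.

\begin{cor}\label{cor:sym}
If in addition $X$ or $Y$ is symmetric about a point, then $X$ and $Y$ are uncorrelated and, for all $a,b\ne0$,
\begin{equation}\label{eq:epi}
N_q[aX+bY]\ \ge\ a^2N_q[X]+b^2N_q[Y].
\end{equation}
Without symmetry, \eqref{eq:epi} holds whenever $ab\kappa\le0$.
\end{cor}

For $q>n/(n+2)$, no other coupling can give a better constant in \eqref{eq:main}. Indeed, let $X$ and $Y$ be distributed as multiples of $G_q$. Under any coupling, \eqref{eq:moment} and the parallelogram identity give $N_q[aX+bY]+N_q[aX-bY]\le2\bar N$.

The proof of Theorem \ref{thm:renyi} has two steps. The first is a pointwise inequality, valid for arbitrary densities in phase space.

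\begin{prop}\label{prop:phase}
Let $(Z_1,Z_2)$ be the symplectic coupling of densities $F_1,F_2$ on $\R^{2n}$, and let $a,b\ne0$. Then $Z_3=aZ_1+bZ_2$ has a density $F_3$, and the variables $L_i=F_i(Z_i)^{-1/n}$ satisfy
\begin{equation}\label{eq:point}
L_3\ \ge\ a^2L_1+b^2L_2\qquad\text{almost surely}.
\end{equation}
If $L_1=L_2$ and equality holds in \eqref{eq:point}, then $H=H(Z_1)$ satisfies $HJH=J$.
\end{prop}

\begin{proof}
We have $Z_3=T(Z_1)$ with $T(z)=az+bJ\nabla V(z)$. We first show that $T$ is injective on $\Omega$. If $T(z)=T(z')$, then
\[
\nabla V(z)-\nabla V(z')=\frac ab\,J(z-z'),
\]
which is orthogonal to $z-z'$. The convex function $V$ therefore has the same slope at both ends of the segment $[z,z']$, and is affine on it. Since $H(z)$ is positive definite, this forces $z=z'$.

The matrix $JH$ is similar to the invertible antisymmetric matrix $H^{1/2}JH^{1/2}$. It is thus diagonalizable, with eigenvalues $\pm i\mu_1,\dots,\pm i\mu_n$, where $\mu_j>0$. Hence
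\[
\det(aI+bJH)=\prod_{j=1}^n(a^2+b^2\mu_j^2)>0,\qquad \det H=\prod_{j=1}^n\mu_j^2 .
\]
By the change of variables formula, $Z_3$ has a density, and $F_3(T(z))=F_1(z)/\det(aI+bJH(z))$ almost everywhere on $\Omega$. The geometric mean is superadditive, so
\[
L_3=L_1\prod_{j=1}^n(a^2+b^2\mu_j^2)^{1/n}\ \ge\ L_1\big(a^2+b^2(\det H)^{1/n}\big).
\]
By \eqref{eq:MA}, $L_1(\det H)^{1/n}=L_2$. This proves \eqref{eq:point}.

Equality requires all the $\mu_j$ to be equal, and $L_1=L_2$ then makes them equal to $1$. In that case $(JH)^2=-I$, which is $HJH=J$.
\end{proof}

The second step returns from phase space to position space. It can be read as a classical uncertainty relation, in which the escort distribution appears as the condition of equality.

\begin{lem}\label{lem:lift}
Let $K=N_r[G_r]$. Every random vector $(X,P)$ of $\R^{2n}$ satisfies
\begin{equation}\label{eq:unc}
N_r[X,P]^2\ \le\ K\,N_q[X]\,E|P|^2 .
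\end{equation}
Equality holds if $(X,P)$ is the lift of $X$, up to a constant factor in $P$. For $r<\infty$ and $0<N_q[X]<\infty$, this is the only case of equality.
\end{lem}

\begin{proof}
Let $f$ be the density of $X$. Let $\nu(x)$ and $\tau(x)$ be the entropy power of order $r$ and the second moment of $P$ given $X=x$. We write the joint density as $f$ times the conditional density, and then apply \eqref{eq:moment} and \eqref{eq:holder}:
\[
N_r[X,P]^2=\big\|f(X)^{-2/n}\nu(X)\big\|_v\le K\big\|f(X)^{-2/n}\tau(X)\big\|_v\le K\big\|f(X)^{-2/n}\big\|_u\,E[\tau(X)] .
\]
This is \eqref{eq:unc}. The first inequality is an equality if the conditional laws are those of multiples of $G_r$, and for $r<\infty$ only then. The second is an equality exactly when $\tau\propto f^{-2u/n}=f^{q-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:renyi}]
The lifts satisfy $E|P|^2=N_q[X]$ and $E|W|^2=N_q[Y]$. The case of equality in Lemma \ref{lem:lift} therefore gives
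\[
N_r[Z_1]=\sqrt K\,N_q[X],\qquad N_r[Z_2]=\sqrt K\,N_q[Y].
\]
Now $N_r[Z_i]=\|L_i\|_{2v}$ and $2v\le1$. By \eqref{eq:point} and \eqref{eq:mink},
\begin{equation}\label{eq:chain}
N_r[Z_3]\ \ge\ \|a^2L_1+b^2L_2\|_{2v}\ \ge\ a^2N_r[Z_1]+b^2N_r[Z_2]=\sqrt K\,\bar N .
\end{equation}
Lemma \ref{lem:lift}, applied to $Z_3=(aX+bY,\,aP+bW)$, then gives
\[
\bar N^2\ \le\ N_q[aX+bY]\;E|aP+bW|^2=N_q[aX+bY]\,(\bar N+2ab\kappa).
\]
This is \eqref{eq:kappa}. Taking reciprocals and averaging over the two signs of $b$ yields \eqref{eq:main}.
\end{proof}

\subsection{The inequality for general deformed logarithms}

Proposition \ref{prop:phase} does not refer to any particular entropy. On the line, it lets us treat general escorts of the kind considered in \cite{Nau} and \cite[section 3.3]{Ber12}.

Let $\chi$ be continuous, positive and nondecreasing on $(0,\infty)$, with $\int_0^1 t\,\chi(t)^{-1}\dd t<\infty$. Define
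\[
\ln_\chi z=\int_1^z\frac{\mathrm{d}t}{\chi(t)},\qquad
\phi(z)=\int_0^z\frac{t\dd t}{\chi(t)},\qquad
\Phi(z)=\int_0^z\ln_\chi t\dd t=z\ln_\chi z-\phi(z).
\]
The associated entropy is $S_\chi[X]=-\int\Phi(f)$. Up to affine changes, this class contains the entropies of Shannon, of Tsallis for $0<q\le2$, of Kaniadakis and of Bose and Einstein.

Let $\rho=\exp_\chi$ be the inverse of $\ln_\chi$, extended by zero below $\ln_\chi0$. We call \emph{$\chi$-Gaussian} a probability density of the form $\rho(k-\gamma(x-x_0)^2)$ with $\gamma>0$. Since $\phi(f)'/f=(\ln_\chi f)'$, these are the densities that saturate the quadratic Cram\'er--Rao inequality of \cite[section 4.1]{Ber12} for an escort proportional to $\phi(f)$.

The function $\rho$ is convex and nondecreasing, and it vanishes at $-\infty$. For $s<\ln_\chi\infty$, set
\[
B(s)=\frac1\pi\int_\R\rho(s-t^2)\dd t,\qquad e(s)=B'(s)=\frac1\pi\int_\R\rho'(s-t^2)\dd t .
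\]
Both functions are nonnegative and nondecreasing, and they vanish at the same points. Moreover, $e$ is strictly increasing where it is positive. Indeed, if $e(s')=e(s)$ with $s'<s$, then the monotone function $\rho'$ is periodic on $(-\infty,s)$, hence zero there.

Polar coordinates, and an integration by parts for the last identity, give
\begin{equation}\label{eq:polar}
\int_\R e(s-p^2)\dd p=\rho(s),\qquad
\int_\R B(s-p^2)\dd p=\phi(\rho(s))=2\int_\R p^2e(s-p^2)\dd p .
\end{equation}
We therefore define the \emph{$\chi$-lift} of $f$ by
\[
F(x,p)=e\big(\ln_\chi f(x)-p^2\big)\quad\text{if }f(x)>0,\qquad F(x,p)=0\quad\text{otherwise}.
\]
Its marginal is $f$, and its kinetic energy density is again proportional to the escort. Two variables are \emph{$\chi$-coupled} if their $\chi$-lifts are coupled symplectically.

\begin{thm}[Entropy inequality for deformed logarithms]\label{thm:chi}
Let $X$ and $Y$ be $\chi$-coupled real variables with densities $f_1,f_2$, such that $\phi(f_i)$ and $f_i\ln_\chi f_i$ are integrable. Let $a^2+b^2=1$ with $ab\neq0$. Then $S_\chi[aX\pm bY]$ are well defined in $(-\infty,+\infty]$, and
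\begin{equation}\label{eq:chi}
\tfrac12\big(S_\chi[aX+bY]+S_\chi[aX-bY]\big)\ \ge\ a^2S_\chi[X]+b^2S_\chi[Y].
\end{equation}
If $X$ or $Y$ is symmetric about a point, the variables are uncorrelated and the two entropies on the left are equal.
\end{thm}

For $\chi(t)=t$ the variables are independent, and we obtain Lieb's form of the entropy power inequality \cite{DCT}, averaged over the sign of $b$.

\begin{proof}
Write $Z_i=(X_i,P_i)$ for $i=1,2,3$, with $Z_3=aZ_1+bZ_2$, and let $f_3$ be the density of $X_3$. Set $L_i=1/F_i(Z_i)$ and $\Lambda_i=\ln_\chi f_i(X_i)-P_i^2$.

For $i=1,2$ we have $L_i\,e(\Lambda_i)=1$. The concave function $s\mapsto s-L_iB(s)$ therefore has its unique maximum at $\Lambda_i$. Using \eqref{eq:point} and $B\ge0$, we get
\begin{align}
\Lambda_3-L_3B(\Lambda_3)&\le a^2\big(\Lambda_3-L_1B(\Lambda_3)\big)+b^2\big(\Lambda_3-L_2B(\Lambda_3)\big)\nonumber\\
&\le a^2\big(\Lambda_1-L_1B(\Lambda_1)\big)+b^2\big(\Lambda_2-L_2B(\Lambda_2)\big).\label{eq:young}
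\end{align}
By \eqref{eq:polar},
\[
E\big[L_iB(\Lambda_i)\mid X_i=x\big]=\frac1{f_i(x)}\int_{\{p:\,F_i(x,p)>0\}}B\big(\ln_\chi f_i(x)-p^2\big)\dd p\ \le\ \frac{\phi(f_i(x))}{f_i(x)} .
\]
Equality holds for $i=1,2$, because $B$ and $e$ vanish together. It follows that
\[
E\big[\Lambda_i-L_iB(\Lambda_i)+P_i^2\mid X_i=x\big]\ \ge\ \frac{\Phi(f_i(x))}{f_i(x)},
\]
again with equality for $i=1,2$.

The right side of \eqref{eq:young} and $P_3^2$ are integrable by hypothesis. Adding $P_3^2$ to \eqref{eq:young} and conditioning on $X_3$ shows that the positive part of $\Phi(f_3)$ is integrable. Taking expectations gives
\[
S_\chi[aX+bY]\ \ge\ a^2S_\chi[X]+b^2S_\chi[Y]-2ab\,E[P_1P_2].
\]
The average over the two signs of $b$ is \eqref{eq:chi}. The last assertion follows as in Proposition \ref{prop:basic}(b).
\end{proof}

\section{The cases of equality}\label{sec:eq}

\subsection{Characterizations of generalized Gaussian distributions}

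Call a density $f$ \emph{regular} if it is continuous, the open set $\{f>0\}$ is connected, and the relevant deformed logarithm, $\ln_{q_*}f$ or $\ln_\chi f$, is of class $C^3$ on this set.

\begin{thm}\label{thm:eq}
Fix any admissible pair $(a,b)$.
\begin{enumerate}
\item[(a)] Let $n/(n+2)<q<1+2/n$. If $q>1$, assume that both densities are regular. Equality holds in \eqref{eq:main} if and only if $X$ and $Y$ are $q$-Gaussians with proportional covariances.
\item[(b)] For regular densities, equality holds in \eqref{eq:chi} if and only if $f_1$ and $f_2$ are translates of the same $\chi$-Gaussian.
\end{enumerate}
\end{thm}

Together with Corollary \ref{cor:sym}, this gives an analogue of P\'olya's characterization of the Gaussian distribution.

\begin{cor}
Under the hypotheses of Theorem \ref{thm:eq}(a), let $X$ and $Y$ be $q$-coupled with the same even density. Then $(X+Y)/\sqrt2$ has the same covariance as $X$. It has the same distribution as $X$ if $X$ is a $q$-Gaussian, and a strictly larger R\'enyi entropy otherwise.
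\end{cor}

The proof of Theorem \ref{thm:eq} rests on the next lemma. Its main step is that, in the case of equality, the generalized scores $\nabla\ln_{q_*}f$ of \cite{Ber12} add up exactly.

\begin{lem}\label{lem:rigid}
In the setting of Proposition \ref{prop:phase}, let $a^2+b^2=1$, and let $f_1,f_2$ be the densities of $X,Y$. Suppose that almost surely $HJH=J$ and
\[
h_1(Z_1)=h_2(Z_2)=h_3(Z_3),\qquad\text{where }h_i(x,p)=U_i(x)+\lambda_i|p|^2 .
\]
Suppose that $U_3$ is measurable and that, for $i=1,2$, the set $\{f_i>0\}$ is open and connected and $U_i$ is $C^3$ on it. Then $U_1$ and $U_2$ are polynomials of degree at most two on these sets, with the same Hessian.
\end{lem}

\begin{proof}
The maps $Z_1\mapsto Z_2$ and $Z_1\mapsto Z_3$ have derivatives $D_2=JH$ and $D_3=aI+bD_2$. From $HJH=J$ we get
\[
D_2JD_2^T=J,\qquad D_3JD_3^T=(a^2+b^2)J+ab\,(JHJ+JHJ^T)=J .
\]
On each of the countably many pieces where $T$ is bi-Lipschitz, we have $h_3=h_1\circ T^{-1}$ almost everywhere on the image. Hence $h_3$ is almost surely approximately differentiable at $Z_3$. The chain rule gives $\nabla h_1(Z_1)=D_i^T\nabla h_i(Z_i)$ for $i=2,3$, so that
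\[
J\nabla h_i(Z_i)=D_iJ\nabla h_1(Z_1).
\]
Since $D_3=aI+bD_2$, it follows that $\nabla h_3(Z_3)=a\nabla h_1(Z_1)+b\nabla h_2(Z_2)$. The $x$-component of the approximate gradient of $h_3$ does not depend on $p$. Calling it $\sigma(x)$, we obtain
\begin{equation}\label{eq:score}
a\nabla U_1(x)+b\nabla U_2(y)=\sigma(ax+by)
\end{equation}
for almost every $(x,y)$ in the set $\mathcal S$ where the density of $(X,Y)$ is positive. This density exists by the argument of Proposition \ref{prop:basic}(a).

If a $C^1$ function is constant on a measurable set, its derivative vanishes almost everywhere on that set. By Fubini's theorem we may apply this to the left side of \eqref{eq:score} on the fibres $\{ax+by=\text{constant}\}$. It gives $\nabla^2U_1(x)=\nabla^2U_2(y)$ almost everywhere on $\mathcal S$. Applying it again with $y$ fixed gives $\nabla^3U_1=0$ almost everywhere on $\{f_1>0\}$, hence everywhere on this set. The same holds for $U_2$, and connectedness completes the proof.
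\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eq}]
(a) The entropy power of a $q$-Gaussian with covariance $\Sigma$ is a fixed multiple of $(\det\Sigma)^{1/n}$. By Proposition \ref{prop:basic}(d) and Minkowski's determinant inequality, two $q$-Gaussians give equality exactly when their covariances are proportional. It remains to show that equality forces $X$ and $Y$ to be $q$-Gaussians. For $q=1$ this is the known case of equality in \eqref{eq:shannon} \cite{DCT,CS}, so let $q\neq1$.

By Proposition \ref{prop:basic}(a) we may assume that $N_q[X]=N_q[Y]=1$ and $a^2+b^2=1$. Equality in \eqref{eq:main} forces equality in \eqref{eq:kappa}. Hence equality holds throughout \eqref{eq:chain}, and in Lemma \ref{lem:lift} for $Z_3$. Here $-\infty<2v<1$ and $\|L_1\|_{2v}=\|L_2\|_{2v}$. It follows that $L_1=L_2=L_3$ and $HJH=J$ almost surely, and that $Z_3$ is a lift up to a constant factor in its momentum.

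Put $h_i=-\ln_{r_*}F_i$ on $\{F_i>0\}$. By \eqref{eq:form}, $h_i=U_i(x)+\lambda_i|p|^2$, where $U_i$ is a decreasing affine function of $\ln_{q_*}f_i$ and $\lambda_1=\lambda_2$. The three variables $h_i(Z_i)$ coincide, and we call their common value $h$.

\emph{The case $q>1$.} By Lemma \ref{lem:rigid}, $\ln_{q_*}f_1$ agrees on $\{f_1>0\}$ with a polynomial $Q$ of degree at most two. Suppose that the second derivative of $Q$ in some direction $w$ is nonnegative. From every point of $\{f_1>0\}$, $Q$ is then nondecreasing along one of the two rays of direction $\pm w$. By continuity of $f_1$, this ray stays in $\{f_1>0\}$, which contradicts the integrability of $f_1$.

So $Q$ is strictly concave. Since $f_1$ vanishes on the boundary of $\{f_1>0\}$, we have $f_1=\exp_{q_*}Q$ on all of $\R^n$. Thus $X$ is a $q$-Gaussian, and so is $Y$.

\emph{The case $q<1$.} Here $F_i$ is positive on all of $\{f_i>0\}\times\R^n$. Change the underlying probability by the bounded positive weight
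\[
\frac{\exp(-h)}{\exp_{r_*}(-h)}=\exp(-h)\,\big(1+(1-r)h\big)^{\frac1{1-r}},
\]
divided by its mean $m$. Under the new probability, $Z_i$ has density $m^{-1}\exp(-h_i)$ on $\{f_i>0\}\times\R^n$. This is a product measure with a Gaussian momentum. The three vectors $Z_i$ have finite second moments and the same finite Shannon entropy, namely $\ln m$ plus the new mean of $h$.

We still have $Z_2=J\nabla V(Z_1)$, so the pair is still symplectically coupled. As in Proposition \ref{prop:basic}(c), $(X,W)$ is now independent of $(Y,P)$. In particular, $P$, $W$ and $aP+bW$ have the same Gaussian law. Subtracting its entropy, we see that $X$, $Y$ and $aX+bY$ have the same Shannon entropy, with $X$ and $Y$ independent.

This is the case of equality in \eqref{eq:shannon}, so $X$ and $Y$ are Gaussian under the new probability. Hence $f_1,f_2$ are positive almost everywhere and $U_1,U_2$ are strictly convex quadratic functions. Being integrable, $f_1$ and $f_2$ are $q$-Gaussian densities.

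(b) The $\chi$-lift of a centred $\chi$-Gaussian has density $e(k-\gamma x^2-p^2)$. The symplectic coupling of two copies is $(Y,W)=(-\gamma^{-1/2}P,\,\gamma^{1/2}X)$. The pair $(X,Y)$ is then rotation invariant, and equality holds in \eqref{eq:chi}.

Conversely, equality in \eqref{eq:chi} forces equality in \eqref{eq:young}, so that $\Lambda_1=\Lambda_2=\Lambda_3$ almost surely. Then $F_1(Z_1)=F_2(Z_2)$, so $\det H=1$, which for $n=1$ is the relation $HJH=J$. By Lemma \ref{lem:rigid}, $\ln_\chi f_1$ and $\ln_\chi f_2$ are quadratic with the same leading coefficient. The argument used for $q>1$ gives $f_i=\rho(k_i-\gamma(x-x_i)^2)$ with $\gamma>0$, and normalization gives $k_1=k_2$.
\end{proof}

\subsection{Relations with earlier work}

The closest earlier result that we know of is due to Johnson and Vignat \cite{JV}, who also sought an entropy power inequality saturated by $q$-Gaussians. For $q>1$, their operation multiplies the variables by independent chi variables, adds them, and applies a nonlinear map that depends on the covariances. Their inequality \cite[Theorem 2.4]{JV} is expressed through the Shannon relative entropy of the randomized variables. Theorem \ref{thm:renyi} concerns the R\'enyi entropy itself, and an actual sum of variables with the prescribed marginals.

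The $q$-independence of Umarov, Tsallis and Steinberg \cite{UTS} is a different notion. It is defined through a nonlinear Fourier transform, which is not injective \cite{Hil}. For independent summands, R\'enyi entropy power inequalities with a constant or a modified exponent are studied in \cite{BC,WM,RS,BM,Li,Rio18}. For a single density, Savar\'e and Toscani \cite{ST} proved the concavity of a R\'enyi entropy power along nonlinear diffusion. Generalized Stam inequalities are given in \cite{LYZ05,Ber13}, and for general entropies in \cite{IPT}.

Several ingredients of our proofs are borrowed. The lifts are the polytropic equilibria of kinetic theory \cite{PP,Bou}. Lemma \ref{lem:lift}, and its counterpart in the proof of Theorem \ref{thm:chi}, express the known entropy principle for these equilibria. Proposition \ref{prop:phase} is modelled on McCann's displacement convexity \cite{McC}. The insertion of $J$ replaces the Brunn--Minkowski exponent by the exponent of the entropy power, which Szarek and Voiculescu \cite{SV} had obtained in a different way for restricted sums. For $q=1$, our argument is close to the transport proofs of Barthe \cite{Bar} and Rioul \cite{Rio17}. We have not met the symplectic coupling or its consequences elsewhere.

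\section{Additional remarks}\label{sec:rem}

\subsection{The critical order $q=3$}

On the line, Theorem \ref{thm:renyi} covers all orders $0<q\le3$. A uniform distribution is its own escort of every order, so it is natural to ask that a coupling rule leave uniform variables independent, as ours does. Under this requirement the range is optimal. For independent uniform variables on an interval of length one,
\[
N_q[X]=N_q[Y]=1,\qquad N_q[X\pm Y]=\left(\frac{q+1}2\right)^{\frac2{q-1}},
\]
and the last quantity is smaller than $2$ for $q>3$; compare \cite{BC}.

At $q=3$ the inequality acquires many more extremals. Let $(\xi,\eta)$ be uniform on a planar convex body that has the symmetries of the square $[-1,1]^2$. Up to a factor in $\eta$, it is the lift of $\xi$, and the variables $X=\xi$ and $Y=-\eta$ are $3$-coupled. The body rotated by $\pi/4$ is still symmetric about the axes, and it has the same area and the same second moments. The case of equality in Lemma \ref{lem:lift} therefore gives
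\[
N_3\big[(X\pm Y)/\sqrt2\big]=N_3[X].
\]
For instance, the regular density proportional to $(1-x^4)_+^{1/4}$ is extremal. Thus Theorem \ref{thm:eq}(a) does not extend to the endpoint.

\subsection{The absence of a Blachman--Stam inequality}

The classical proof of \eqref{eq:shannon} integrates the Blachman--Stam inequality $I[X+Y]^{-1}\ge I[X]^{-1}+I[Y]^{-1}$ along the heat flow \cite{DCT}. One might hope to do the same with the generalized Fisher information of \cite{Ber12}. On the line it reads
\[
I_{\beta,q}[f]=\int|g'|^\beta f^{1-\beta},
\]
where $g$ is the escort of $f$. We set it equal to $+\infty$ if there is no density with a locally absolutely continuous escort. For $q>1$, even the much weaker bound $I_{\beta,q}[X+Y]\le C\,I_{\beta,q}[Y]$ is out of reach of every coupling.

\begin{prop}
Let $q>1$, $\beta>1$ and $C>0$. There is a smooth, even, compactly supported density for $X$ such that $I_{\beta,q}[X+Y]>C$ for every variable $Y$ with $|Y|\le1$, whatever its dependence on $X$.
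\end{prop}

\begin{proof}
Let $0<\varepsilon<1$ and $\delta>0$. Choose the density of $X$ with mass $\varepsilon$ on $[-1,1]$, equal to zero for $1<|x|<4$, and bounded by $\delta$ for $|x|\ge4$. Let $f$ be the density of $X+Y$ and $g$ its escort, and assume that $I=I_{\beta,q}[f]$ is finite. H\"older's inequality gives, for every measurable set $A$,
\[
\int_A|g'|\le I^{1/\beta}\Big(\int_Af\Big)^{1-1/\beta}.
\]
The density $f$ has mass $\varepsilon$ on $[-2,2]$ and vanishes at $\pm2$. Hence
\[
\int_{-2}^2g\le4\varepsilon^{1-1/\beta}I^{1/\beta},\qquad M_q[f]\ge4^{1-q}\varepsilon^q .
\]
Cut $\{|x|>2\}$ into intervals $A$ of length $\varepsilon$. Each has $f$-mass at most $3\delta$, so $\min_Af\le3\delta/\varepsilon$ and
\[
\int_Ag\le\varepsilon\min_Ag+\varepsilon\int_A|g'|\le\frac{(3\delta/\varepsilon)^{q-1}}{M_q[f]}\int_Af+\varepsilon\int_A|g'| .
\]
Summing all these contributions, we obtain
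\[
1\le\big(4\varepsilon^{1-1/\beta}+\varepsilon\big)I^{1/\beta}+(12\delta/\varepsilon)^{q-1}\varepsilon^{-q}.
\]
Choose $\delta$ so that the last term is at most $1/2$. Then $I>C$ if $\varepsilon$ is small enough.
\end{proof}

\section{Conclusions}

Generalized Gaussian distributions were known to maximize generalized entropies and to minimize generalized Fisher informations. We have shown that they are also the extremals of sharp entropy power inequalities. This holds for R\'enyi entropies on both sides of $q=1$ in every dimension, and for general deformed logarithms on the line. The coupling that replaces independence is built from the same escort distributions as the generalized Cram\'er--Rao inequalities, here in the role of kinetic energy densities.

Some questions remain. For two asymmetric densities and $q\ne1$, we have proved the averaged inequality \eqref{eq:main}, but the one-sided form \eqref{eq:epi} only for one sign of $ab$. For $q>1$, and for general deformed logarithms, the extremals have been identified only among regular densities. For $n\ge2$, we do not know whether another rule that leaves uniform vectors independent can go beyond $q=1+2/n$. Finally, the $q$-coupling is defined for pairs, and we do not claim that the resulting addition is associative. A version for several variables would provide a natural model of a sample in the estimation theory of \cite{Ber12}.

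\end{document}
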